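# Self-Certifying a Posteriori Error Bounds for the Stationary Distribution of a Nonexpansive Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous error bounds for truncations of an infinite Markov chain ordinarily start from a Lyapunov function or a moment bound, so that stability must be proved before anything can be certified. We remove this requirement for irreducible chains on a locally finite graph that have bounded mean jump length and are nonexpansive in Wasserstein distance. Many queueing models are nonexpansive at all parameter values, stable or not. Such a chain is positive recurrent if and only if some finite regenerative truncation passes a computable test. The test yields a total variation bound that is asymptotically within a chain-dependent constant factor of the true error. If, in addition, jumps are bounded and each neighbor is reached in one step with probability at least $p$, our bounds apply to an arbitrary approximation. A single number $\theta$, essentially the residual times the width of the approximation divided by $p$, proves positive recurrence when $\theta<1$. It bounds the error by an explicit multiple of $\theta\sqrt{\log(1/\theta)}$ when $\theta\le 1/2$. This order in $\theta$ is optimal, and the stability threshold is optimal up to a factor of two.

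## 1 Introduction

Let $X=(X_n:n\ge0)$ be an irreducible Markov chain with transition matrix $P$ on a countably infinite state space $S$. A numerical method for the equation $\pi=\pi P$ reads finitely many rows of $P$ and returns a probability distribution $\mu$. We would like the computation to tell us that the stationary distribution $\pi$ exists, and to bound the error $\|\mu-\pi\|=\sup_{C\subseteq S}|\mu(C)-\pi(C)|$.

Convergence of truncation schemes was studied by Seneta (1967) and Wolf (1980), and a priori bounds were obtained by Tweedie (1998); see Kuntz et al. (2021) for a survey. Gupta et al. (2017) relate the error to the probability flow out of the truncation set, under a drift condition. Computable a posteriori bounds are due to Kuntz et al. (2019), who start from a stationary moment bound, and to Infanger and Glynn (2022) and Glynn and Zheng (2025), who start from Lyapunov functions. The complete certificates of Bahari Kordabad et al. (2026) likewise consist of auxiliary functions on the whole state space.

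Each of these error bounds takes quantitative stability information as an input, and finding it is often the hardest part of the problem. Some hypothesis is unavoidable, since the unread rows could make $X$ transient. Indeed, stability is undecidable even for finitely described random walks in an orthant (Gamarnik 2002).

We show that the hypothesis need not say anything about stability. Suppose that $S$ is the vertex set of a locally finite graph, that the mean jump length is bounded, and that two copies of $X$ can be coupled so that their expected distance does not grow. Jackson networks, join-the-shortest-queue networks with feedback, and priority matching models have this property at every load. So do both examples of Glynn and Zheng (2025).

Under this hypothesis, the regenerative decomposition of Glynn and Zheng closes on itself. The mean return time from outside the truncation set, for which they need a Lyapunov function, is controlled by the mean return time from the neighbors of the regeneration state. This gives a necessary and sufficient finite test for positive recurrence (Theorem 1) and an error bound of the correct order (Theorem 2).

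Our main result applies to any approximation $\mu$, however it was produced. Assume further that jumps have length at most $b$, and that $P(x,y)\ge p$ for neighbors $x,y$. Let $\varepsilon(\mu)$ be the Wasserstein residual of $\mu$, defined in (2) below. For a finite set $K$ of diameter $D$, put
$$\theta=\frac{2(D+1)\,\varepsilon(\mu)}{p\,\mu(K)}.$$
If $\theta<1$, then $X$ is positive recurrent (Theorem 3). If $0<\theta\le1/2$, then (Theorem 4)
$$\frac{\varepsilon(\mu)}{2b}\ \le\ \|\mu-\pi\|\ \le\ \frac{75\,b}{\sqrt p}\;\theta\sqrt{\log(1/\theta)}.\tag{1}$$
No drift rate, mixing time or tail estimate appears in (1). For a fixed positive recurrent chain of this kind, the residual therefore determines the error of every convergent scheme, up to constants and the square root of a logarithm. That square root cannot be removed.

Our coupling hypothesis is non-negative curvature in the sense of Ollivier (2009). Under strict contraction, residual bounds follow from the contraction principle (see Rudolf and Schweizer 2018), but strict contraction already implies stability. At zero curvature, the closest work concerns finite chains. Bordewich and Dyer (2007) and Münch and Salez (2023) bound mixing times. Münch (2023), following Milman (2009), derives isoperimetric inequalities for reversible chains from concentration of the exact stationary distribution. Our Propositions 1 and 2 adapt ideas from those papers, as indicated below. What appears to be new is that an *approximately* stationary distribution suffices, for an infinite and possibly non-reversible chain that is not known to be stable.

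Section 2 treats the regenerative truncation, and Section 3 treats arbitrary approximations. Section 4 verifies the hypothesis for several models and proves the optimality statements.

## 2 The Regenerative Certificate

Let $S$ be the vertex set of a connected graph in which each vertex has finitely many neighbors. We write $x\sim y$ for neighbors, $d$ for the graph distance, and $\operatorname{Lip}(f)=\sup_{x\sim y}|f(x)-f(y)|$. The chain need not jump along edges. Fix $z\in S$ and put $|x|=d(z,x)$. As usual, $P_x$ and $E_x$ refer to the chain started at $x$. Throughout, $X$ is irreducible, but it is not assumed to be recurrent.

**Assumption 1.** The quantity $v=\sup_xE_x\,d(x,X_1)$ is finite. Whenever $x\sim y$, there is a coupling $(U,V)$ of $P(x,\cdot)$ and $P(y,\cdot)$ with $E\,d(U,V)\le1$.

We call such a chain *nonexpansive*. Gluing couplings along a shortest path gives, for arbitrary $x,y$, a coupling with $E\,d(U,V)\le d(x,y)$. Moreover, $\operatorname{Lip}(Pf)\le\operatorname{Lip}(f)$ and $|Pf-f|\le v\operatorname{Lip}(f)$.

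The *residual* of a probability distribution $\mu$ is
$$\varepsilon(\mu)=\sup\{|\mu(Pf-f)|:\operatorname{Lip}(f)\le1\}.\tag{2}$$
For finitely supported $\mu$, this is the Wasserstein distance between $\mu$ and $\mu P$. If $\pi$ exists, then $\pi(Pf-f)=0$ for bounded $f$. Clipping $f$ at $\pm n$ and using dominated convergence extends this identity to Lipschitz $f$. Hence
$$\varepsilon(\pi)=0,\qquad \varepsilon(\mu)\le2v\|\mu-\pi\|.\tag{3}$$

Let $A$ be a finite truncation set containing $z$ and its neighbors. Put $\tau=\inf\{n\ge1:X_n=z\}$ and $T=\inf\{n\ge0:X_n\notin A\}$. For $x\in A$, define
$$t(x)=E_x(\tau\wedge T),\qquad c(x)=E_x|X_T|I(T<\tau).$$
Let $\tilde B$ be the restriction of $P$ to $A-\{z\}$, let $e$ be the vector of ones, and let $q(x)=\sum_{y\notin A}P(x,y)|y|$. Irreducibility makes $I-\tilde B$ invertible, and on $A-\{z\}$ we have
$$t=(I-\tilde B)^{-1}e,\qquad c=(I-\tilde B)^{-1}q.$$
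The same matrix is used to compute the approximation studied by Glynn and Zheng (2025), namely
$$\tilde\pi(\cdot)=\frac1{t(z)}E_z\sum_{j=0}^{(\tau\wedge T)-1}I(X_j\in\cdot).$$
This is the stationary distribution of the chain that is sent to $z$ whenever it tries to leave $A$. Its outflow to $y\notin A$ is
$$\xi(y)=(\tilde\pi P)(y)=P_z(T<\tau,X_T=y)/t(z).$$
Since $\tilde\pi P-\tilde\pi=\sum_{y\notin A}\xi(y)(\delta_y-\delta_z)$, its residual is
$$\tilde\varepsilon=\sum_{y\notin A}\xi(y)|y|=c(z)/t(z).$$

We now bound the mean hitting time $h$, given by $h(z)=0$ and $h(x)=E_x\tau$ for $x\ne z$. Because $h$ is not known to be finite, we work with $h_n(z)=0$ and $h_n(x)=E_x(\tau\wedge n)$ for $x\neq z$. The numbers $L_n=\max_{x\sim z}h_n(x)$ are finite and non-decreasing in $n$. We claim that
$$\operatorname{Lip}(h_n)\le L_n.\tag{4}$$
This is clear for $n=0$. Suppose it holds for $n$. Across an edge containing $z$, the function $h_{n+1}$ changes by at most $L_{n+1}$. At both ends of any other edge we have $h_{n+1}=1+Ph_n$, so the change is at most $\operatorname{Lip}(h_n)\le L_{n+1}$. This proves (4).

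In particular, $h_n(y)\le L_n|y|$ for every $y$. For $x\sim z$, the strong Markov property at $T$ gives
$$h_n(x)\le t(x)+E_xh_n(X_T)I(T<\tau)\le t(x)+c(x)L_n.\tag{5}$$
Choose $x$ to attain the maximum defining $L_n$. If $c(x)<1$, then (5) gives $L_n\le t(x)/(1-c(x))$. So, if $c<1$ at every neighbor of $z$, then $h$ is finite and Lipschitz, and $E_z\tau=1+Ph(z)<\infty$.

Conversely, suppose that $X$ is positive recurrent. The path length $R=\sum_{j<\tau}d(X_j,X_{j+1})$ satisfies $E_xR\le vE_x\tau<\infty$, and $|X_T|\le R$ on $\{T<\tau\}$. As $A\nearrow S$, we have $I(T<\tau)\to0$ a.s. Thus $c(x)\to0$ and $t(x)\to E_x\tau$ for each $x$. We have proved the following result.

**Theorem 1.** *Suppose that Assumption 1 holds, and put $\varphi(A)=\max_{x\sim z}c(x)$. If $\varphi(A)<1$, then $X$ is positive recurrent and*
$$\operatorname{Lip}(h)\le L=L(A)\overset{\Delta}{=}\max_{x\sim z}\frac{t(x)}{1-c(x)}.$$
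*Conversely, if $X$ is positive recurrent and $A_n\nearrow S$, then $\varphi(A_n)\to0$, $\tilde\varepsilon_n\to0$, and $L(A_n)\to L_*=\max_{x\sim z}h(x)$.*

The test resembles the finite-size criterion of Duminil-Copin and Tassion (2016) in percolation, where a boundary sum smaller than one certifies subcriticality.

We turn to the error, assuming that $\varphi(A)<1$. Put $\gamma=\sup_x(|x|-E_x|X_1|)\le v$. Summing the increments of $|X_j|$ up to time $\tau$, which is legitimate because $E_xR<\infty$, gives the first inequality in
$$|x|/\gamma\le h(x)\le L|x|.\tag{6}$$
Let $\Delta=E_zh(X_T)I(T<\tau)$, which is positive by irreducibility. Splitting the cycle at $T$ in the regenerative formula $\pi(\cdot)=E_z\sum_{j<\tau}I(X_j\in\cdot)/E_z\tau$ yields
$$\pi=(1-\eta)\tilde\pi+\eta\rho,\qquad \eta=\frac{\Delta}{t(z)+\Delta},\qquad \rho(\cdot)=\frac1\Delta E_zI(T<\tau)\sum_{j=T}^{\tau-1}I(X_j\in\cdot).\tag{7}$$
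By (6), $\tilde\varepsilon/\gamma\le\Delta/t(z)\le L\tilde\varepsilon$. Therefore
$$\|\pi-\tilde\pi\|=\eta\|\rho-\tilde\pi\|,\qquad \eta\le\frac{L\tilde\varepsilon}{1+L\tilde\varepsilon}\le\gamma L\,\eta.\tag{8}$$

From any initial state outside $A$, the expected number of visits to $x$ before time $\tau$ is at most $h(x)$. Together with (6), this gives $\rho(x)\le\gamma h(x)/\min_{y\notin A}|y|$. As $A\nearrow S$, it follows that $\rho\to0$ pointwise, while $\tilde\pi\to\pi$ by (8). Hence $\|\rho-\tilde\pi\|\to1$.

We can also treat the weighted norm $\|\nu\|_r=\sum_xr(x)|\nu(x)|$ with $r(x)=|x|$, provided that $v_2=\sup_xE_x\,d(x,X_1)^2$ is finite. Away from $z$, we have $Ph=h-1$, and so $Ph^2\le h^2-2h+L^2v_2$. The function $G=(h^2+L^2v_2h)/2$ thus satisfies $PG\le G-h$ away from $z$. Summing this inequality along the path and using (6), we find for $y\ne z$ that
$$E_y\sum_{j<\tau}r(X_j)\le\gamma E_y\sum_{j<\tau}h(X_j)\le\gamma G(y)\le g_1(y)\overset{\Delta}{=}\frac{\gamma L^2}2\big(|y|^2+Lv_2|y|\big).\tag{9}$$
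By (7), $\|\pi-\tilde\pi\|_r\le\eta\,\tilde\pi r+\eta\,\rho r$. By (9), $\eta\,\rho r\le\sum_{y\notin A}\xi(y)g_1(y)$.

This last sum vanishes as $A\nearrow S$. Indeed, $E_y\sum_{j<\tau}h(X_j)=E_y[\tau(\tau+1)/2]$ and $PG(z)<\infty$, so $E_z\tau^2<\infty$. The length $R$ is at most $v\tau$ plus a stopped martingale with second moment at most $v_2E_z\tau$. Hence $E_zR^2<\infty$, and dominated convergence applies. We collect these conclusions.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\varphi(A)<1$. Then*
$$\|\pi-\tilde\pi\|\le\frac{L\tilde\varepsilon}{1+L\tilde\varepsilon}.$$
*Along any sequence $A_n\nearrow S$, this bound tends to zero, and its ratio to the true error has limit superior at most $\gamma L_*$. If also $v_2<\infty$, then for $r(x)=|x|$,*
$$\|\pi-\tilde\pi\|_r\le L\tilde\varepsilon\,\tilde\pi r+\sum_{y\notin A}\xi(y)g_1(y),$$
*and the right-hand side tends to zero along $A_n\nearrow S$.*

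**Remark 1.** The coupling condition may fail on finitely many edges. Let $K_0\subseteq A$ contain $z$, its neighbors, and the endpoints of those edges. Theorems 1 and 2 remain true when every maximum over $x\sim z$ is replaced by a maximum over $K_0-\{z\}$. The only change is in the proof of (4), where an edge inside $K_0$ is handled by the inequality $0\le h_{n+1}\le L_{n+1}$ at both of its ends.

## 3 The Bound for an Arbitrary Approximation

Now let $\mu$ be any probability distribution on $S$. Only an upper bound on $\varepsilon(\mu)$ will be needed. For example, if $\mu$ comes from a truncation that redirects the exiting transitions back into $A$, then $\varepsilon(\mu)$ is at most the stationary outflow, weighted by the distance over which it is redirected.

In a large model no single state carries much mass, so we replace $z$ by a finite non-empty set $K$ of diameter $D$. Put $\sigma=\inf\{n\ge0:X_n\in K\}$.

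Our first step shows that either a Lyapunov function exists or there is a specific obstruction. The use of extremal Lipschitz extensions, and the chain rule argument that follows the proposition, are adapted from the Laplacian separation principle of Münch (2023).

**Proposition 1.** *Suppose that Assumption 1 holds, and let $\lambda>0$. At least one of the following is true.*

*(a) There is $g\ge0$ with $\operatorname{Lip}(g)\le1$, $\min_Kg=0$, and $Pg\le g-\lambda$ on $K^c$.*

*(b) There is $f$ with $\operatorname{Lip}(f)\le1$ and $Pf\ge f-\lambda$ on $S$, such that every $x\in K$ has a neighbor $y$ with $f(y)=f(x)+1$.*

*Proof.* For $\operatorname{Lip}(f)\le1$, put
$$(Mf)(x)=\sup_{y\notin K}\big(f(y)-d(x,y)\big).$$
The map $M$ is monotone, $\operatorname{Lip}(Mf)\le1$, and $Mf\le f$, with equality on $K^c$.

Let $x\in K$. Replacing $y$ by the first point outside $K$ on a shortest path from $x$ to $y$ does not decrease $f(y)-d(x,y)$. There are finitely many such first points, so the supremum is attained. If $x_1$ follows $x$ on a shortest path to a maximizer, then
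$$(Mf)(x_1)=(Mf)(x)+1.\tag{10}$$

Define $f_0=M0$ and $f_{n+1}=M\big((Pf_n+\lambda)^+\big)$. By Assumption 1, every $f_n$ is 1-Lipschitz. Since $f_1\ge f_0$, the sequence is non-decreasing. Its limit is either finite everywhere or infinite everywhere.

Suppose the limit $g$ is finite. On $K^c$ we have $g=(Pg+\lambda)^+$. Thus $Pg\le g-\lambda$ on $K^c$, and $g$ is bounded below on $S$. The process $g(X_{n\wedge\sigma})+\lambda(n\wedge\sigma)$ is then a supermartingale that is bounded below. Hence $\sigma<\infty$ a.s., and Fatou's lemma gives
$$g(x)\ge\min_Kg+\lambda E_x\sigma.\tag{11}$$
Subtracting $\min_Kg$ from $g$ yields (a).

Suppose the limit is infinite. We have $f_n\le f_{n+1}\le(Pf_n+\lambda)^+$, so $f_n(x)\le Pf_n(x)+\lambda$ as soon as $f_n(x)>0$. Since $|f_n(x)-f_n(z)|\le|x|$, a subsequence of $f_n-f_n(z)$ converges pointwise to a 1-Lipschitz function $f$. Dominated convergence gives $Pf\ge f-\lambda$. Property (10) passes to the limit because each vertex has finitely many neighbors. This is (b). ∎

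A distribution with a small residual rules out (b). Suppose that $P(x,y)\ge p>0$ whenever $x\in K$ and $y\sim x$, and put
$$\lambda_0=\frac{p\,\mu(K)}{2(D+1)}.\tag{12}$$
Let $f$ be as in (b), and let $a=\min_Kf$, so that $a\le f\le a+D$ on $K$. Take a convex function $\psi$ with
$$\psi'(s)=\min\{1,(s-a)^+/(D+1)\}.$$
For all $x$ and $y$,
$$\psi(f(y))-\psi(f(x))\ge\psi'(f(x))\,(f(y)-f(x)).$$
When $x\in K$ and $y$ is the neighbor supplied by (b), the left side exceeds the right by exactly $1/(2(D+1))$. Averaging over $P(x,\cdot)$ and using $0\le\psi'\le1$, we obtain
$$P(\psi\circ f)(x)-\psi(f(x))\ge-\lambda+\frac{p}{2(D+1)}I(x\in K).$$
Since $\psi\circ f$ is 1-Lipschitz, integrating against $\mu$ gives $\varepsilon(\mu)\ge\lambda_0-\lambda$.

Consequently, (a) holds whenever $0<\lambda<\lambda_0-\varepsilon(\mu)$. The functions in (a) satisfy $0\le g\le D+d(\cdot,K)$, so a pointwise subsequential limit covers the endpoint $\lambda=\lambda_0-\varepsilon(\mu)$. Finally, (a) together with the finiteness of $Pg$ on $K$ is Foster's criterion for positive recurrence. This gives our third theorem.

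**Theorem 3.** *Suppose that Assumption 1 holds, and that $P(x,y)\ge p>0$ for $x\in K$ and $y\sim x$. If a probability distribution $\mu$ satisfies $\varepsilon(\mu)<\lambda_0$, then $X$ is positive recurrent. Moreover, there is a 1-Lipschitz function $g\ge0$ with $\min_Kg=0$ and*
$$Pg\le g-(\lambda_0-\varepsilon(\mu))\quad\text{on }K^c.$$

The function $g$ never has to be computed. To pass from its existence to an error bound, we need one more assumption.

**Assumption 2.** There are $p>0$ and $b<\infty$ such that $P(x,y)\ge p$ whenever $x\sim y$, and $P(x,y)=0$ whenever $d(x,y)>b$.

Note that $b\ge1$, $v\le b$, and $p\le1/2$, the last because some vertex has two neighbors.

The next proposition is a resolvent version of the diffusive estimate of Münch and Salez (2023, Theorem 4), which is stated for finite lazy chains. We prove it by doubling variables, in the manner of Ishii and Lions (1990).

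**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. Let $0\le u\le1$ and $\alpha>0$, and put $w=\sum_{n\ge0}(1+\alpha)^{-n-1}P^nu$. Then $0\le\alpha w\le1$, $Pw-w=\alpha w-u$, and*
$$\operatorname{Lip}(w)\le2/\sqrt{\alpha p}.$$

*Proof.* The first two statements are immediate. Put $J=\sqrt{p/\alpha}$. Let $\chi(s)=(2Js-s^2)/p$ on $[0,J]$, and $\chi(s)=1/\alpha$ for $s\ge J$. This function is concave, non-decreasing and differentiable, and $\chi(1)\le2J/p=2/\sqrt{\alpha p}$. It therefore suffices to show that
$$H=\sup_{x,y}\big(w(x)-w(y)-\chi(d(x,y))\big)\le0.$$

Suppose that $H>0$. Fix $0<\delta<H/3$, and choose $x,y$ at which the expression exceeds $H-\delta$. Then $k=d(x,y)$ satisfies $1\le k<J$. Let $(U,V)$ couple $P(x,\cdot)$ and $P(y,\cdot)$ with $E\,d(U,V)\le k$, and put
$$Z=[w(U)-w(V)]-[w(x)-w(y)].$$
By the definition of $H$ and concavity,
$$Z\le\chi'(k)(d(U,V)-k)+\delta.$$

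Let $x_1$ follow $x$ on a shortest path to $y$. On the event $\{U=x_1\}$ we can do better:
$$\begin{aligned}Z&=[w(x_1)-w(y)]+[w(x)-w(V)]-2[w(x)-w(y)]\\&\le\chi(k-1)+\chi(d(U,V)+1)-2\chi(k)+2\delta\\&\le\chi'(k)(d(U,V)-k)-1/p+2\delta.\end{aligned}$$
The last line uses concavity and the identity $\chi(k-1)=\chi(k)-\chi'(k)-1/p$. This event has probability at least $p$, so $EZ\le-1+2\delta$. Hence
$$\alpha(H-\delta)\le\alpha(w(x)-w(y))=u(x)-u(y)+EZ\le2\delta.$$
Letting $\delta\downarrow0$ contradicts $H>0$. ∎

We now derive the error bound under Assumptions 1 and 2. Suppose that $\varepsilon(\mu)\le\theta\lambda_0$, where $0<\theta\le1/2$ and $\mu(K)>0$. Put $\lambda=\lambda_0/2$, so that
$$\varepsilon(\mu)\le2\lambda\theta,\qquad \lambda D\le p/4.\tag{13}$$
By Theorem 3, $\pi$ exists, and there is a 1-Lipschitz $g\ge0$ with $g\le D$ on $K$ and $Pg\le g-\lambda$ on $K^c$. By (11), $E_x\sigma\le g(x)/\lambda$.

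We first show that $\mu$ and $\pi$ put little mass where $g$ is large. Let
$$\kappa=\frac{\lambda}{2b^2},\qquad s=D+\frac{\log(1/\theta)}{\kappa},\qquad \omega(y)=\min\{1,e^{\kappa(y-s)}\},$$
and take $\Psi$ with $\Psi'=(\omega-\theta)^+$. Then $0\le\Psi'\le1$, and $\Psi''\le\kappa\omega$ almost everywhere. Since $e^{\kappa b}\le2$, Taylor's formula gives, for $|\delta|\le b$,
$$\Psi(y+\delta)-\Psi(y)\le\Psi'(y)\delta+\tfrac\lambda2\,\omega(y).$$
Because $\omega(D)=\theta$, we have $\Psi'(g)=0$ on $K$. The inequality $\Psi'(g)(Pg-g)\le-\lambda\Psi'(g)$ therefore holds on all of $S$. It follows that
$$P(\Psi\circ g)-\Psi\circ g\le-\lambda(\omega(g)-\theta)+\tfrac\lambda2\,\omega(g)\le\lambda\theta-\tfrac\lambda2I(g\ge s).$$
Integrating against $\mu$ and $\pi$, and using (13) and (3), gives
$$\mu(g\ge s)\le6\theta,\qquad\pi(g\ge s)\le2\theta.\tag{14}$$

Next, let $\beta=\|\mu-\pi\|$, and choose an indicator function $u$ with $(\mu-\pi)u=\beta$. Apply Proposition 2 with $\alpha=\lambda/(8s)$. Since $w$ is bounded and $|Pw-w|\le1$, optional stopping gives $|w(x)-E_xw(X_\sigma)|\le E_x\sigma$. Hence, for $x,y\in\{g<s\}$,
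$$\alpha|w(x)-w(y)|\le\frac{2\alpha s}\lambda+\alpha D\operatorname{Lip}(w)\le\frac14+\sqrt{\frac{\lambda D^2}{2sp}}\le\frac14+\frac1{\sqrt8}<\frac23,$$
where we used $s\ge D$ and (13).

Clip $\alpha w$ to the interval between its infimum and supremum on $\{g<s\}$. The clipped function has oscillation at most $2/3$, and it differs from $\alpha w$ by at most $I(g\ge s)$. In view of (14),
$$(\mu-\pi)(\alpha w)\le\tfrac23\beta+8\theta.$$
Since $u=\alpha w-(Pw-w)$ and $\pi(Pw-w)=0$, we conclude that
$$\beta\le\tfrac23\beta+8\theta+\varepsilon(\mu)\operatorname{Lip}(w).\tag{15}$$

Finally, put $Q=b\sqrt{\log(1/\theta)/p}$, and note that $Q^2\ge2\log2>1$. By (13) and Proposition 2,
$$\varepsilon(\mu)\operatorname{Lip}(w)\le4\theta\sqrt{8s\lambda/p}\le4\theta\sqrt{2+16Q^2}\le17\,\theta Q.$$
Thus (15) gives $\beta\le75\,\theta Q$. Together with (3), this proves our main result.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Let $\mu$ be any probability distribution, and let $K$ be a finite set of diameter $D$ with $\mu(K)>0$. If $\theta\in(0,1/2]$ satisfies*
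$$\frac{2(D+1)\,\varepsilon(\mu)}{p\,\mu(K)}\le\theta,$$
*then $X$ is positive recurrent, and*
$$\frac{\varepsilon(\mu)}{2b}\le\|\mu-\pi\|\le\frac{75\,b}{\sqrt p}\;\theta\sqrt{\log(1/\theta)}.$$

**Remark 2.** Under Assumptions 1 and 2, every convergent scheme eventually certifies itself. Suppose that $\pi$ exists and that $\beta_n=\|\mu_n-\pi\|$ is positive and tends to zero. For fixed $K$, (3) shows that the smallest admissible $\theta_n$ is $O(\beta_n)$. The certified error is then $O(\beta_n\sqrt{\log(1/\beta_n)})$.

**Remark 3.** The lower bound in Assumption 2 need only hold for $\bar P=k^{-1}(P+\dots+P^k)$, for some $k$. This matrix is irreducible, nonexpansive, and has jumps of length at most $kb$. The residual of $\mu$ for $\bar P$ is at most $k\varepsilon(\mu)$. If $\pi$ is stationary for $\bar P$, then so is $\pi P$, and hence $\pi P=\pi$ by uniqueness. Theorem 4 can therefore be applied to $\bar P$.

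The theorem remains useful when every adequate truncation is too large to store. Put
$$\mu_n=\frac1n\sum_{j=0}^{n-1}P^j(z,\cdot),\qquad m_n=\max_{j\le n}E_z|X_j|.$$
The expression $\mu_n(Pf-f)$ telescopes, so $\varepsilon(\mu_n)\le m_n/n$. For $K=\{x:|x|\le2m_n\}$ we have $D\le4m_n$ and $\mu_n(K)\ge1/2$.

In the other direction, if $X$ is positive recurrent, then $m=\sum_x\pi(x)|x|$ is finite by Theorem 2. Nonexpansiveness gives $E_z|X_j|\le E_x|X_j|+|x|$, and averaging over $\pi$ gives $m_n\le2m$. We obtain the following consequence of Theorems 3 and 4.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and put $\theta_n=4m_n(4m_n+1)/(pn)$. Then $X$ is positive recurrent if and only if $\theta_n<1$ for some $n\geq 1$. In that case, $\theta_n\le8m(8m+1)/(pn)$ for every $n$. Whenever $\theta_n\le1/2$,*
$$\|\mu_n-\pi\|\le75\,b\,p^{-1/2}\,\theta_n\sqrt{\log(1/\theta_n)}.$$

Since $|X_j|\le bn$ for $j\le n$, Hoeffding's inequality determines $m_n$ to within one, with probability $1-\delta$, from $O(b^2n^2\log(2n/\delta))$ independent runs of length $n$. A stable chain satisfying Assumptions 1 and 2 can thus be certified by simulation, with high confidence, in a number of transitions polynomial in $m$, $b$ and $1/p$. The dimension of the model enters only through these three quantities.

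## 4 Examples

The examples in this section are analytical. The first two verify Assumption 1, and the last three show the limits of possible improvement.

**1. Queueing and Matching Networks.** Take $S\subseteq\mathbb Z_+^k$, with $x\sim x+e_j$. Suppose that each step applies a randomly chosen map with bounded jumps, whose law does not depend on the state. Assumption 1 holds if each map sends neighbors to equal or neighboring states. This condition does not involve the rates.

In a uniformized join-the-shortest-queue network, a map takes a customer from outside, or from station $i$ if that station is non-empty. It then sends the customer to the shortest queue in a given list, with ties broken by the order of the list. An empty list means departure.

Compare $x$ with $x+e_j$. If only $x+e_j$ has a customer to move, the results are $x$ and either $x$ or some $x+e_l$. If both have one, the states after its removal are $y$ and $y+e_j$. They make the same routing choice, unless $y$ chooses $j$ and $y+e_j$ chooses some $l\neq j$. In that case the results $y+e_j$ and $y+e_j+e_l$ are again neighbors.

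Theorems 1 and 2 therefore cover all irreducible networks of this type, with arbitrary feedback, including Jackson networks. Assumption 2 also holds if each station has a dedicated arrival stream and a positive exit probability.

In a priority matching model, an arriving item removes an item from the first non-empty class in its list of compatible classes, or else joins its own queue. The decisions in $x$ and $x+e_j$ differ only if $x_j=0$ and the extra item is the one removed. Then $x+e_j$ moves to $x$, while $x$ moves to one of its neighbors. So Theorems 1 and 2 apply to irreducible models of this type as well. Here the natural traffic conditions are known to be insufficient for stability (Moyal and Perry 2017).

**2. The Models of Glynn and Zheng (2025).** Their random walk on $\mathbb Z_+$ moves up with probability $1/3$ and down with probability $2/3$, with $P(0,1)=1$. It is nonexpansive. For $z=0$ and $A=\{0,\dots,a-1\}$ with $a\ge2$, Wald's identity gives $c(1)=1-t(1)/3$. Thus every such truncation passes the test, with $L=3$. Since $\gamma=1/3$, the total variation bound of Theorem 2 is asymptotically exact.

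Their G/M/1 chain is $X_{n+1}=(X_n+1-N_{n+1})^+$, where the $N_n$ are independent Poisson variables whose parameter is uniform on $[0,2.01]$. It is also nonexpansive, with $\gamma=0.005$ and $v_2<\infty$. Its stationary distribution is geometric, so its mean equals $E_0\tau-1=P(0,1)h(1)$. Their reported mean of $133.167$, together with $P(0,1)\approx0.4309$, gives $L_*\approx309$. The total variation bound therefore exceeds the true error by an asymptotic factor of at most about $1.55$, with no Lyapunov function supplied.

**3. The Threshold in Theorem 3.** Let $X$ move from $x\in\mathbb Z_+$ to $x+1$ or $(x-1)^+$ with equal probability. This chain satisfies Assumptions 1 and 2 with $p=1/2$, and it is null recurrent. If $\mu$ is uniform on $K=\{0,\dots,D\}$, then
$$\mu P-\mu=\frac{\delta_{D+1}-\delta_D}{2(D+1)},\qquad\varepsilon(\mu)=2\lambda_0.$$
So, for every $D$, the threshold $\lambda_0$ cannot be increased by a factor greater than two.

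**4. Slight Expansion.** Fix $\delta>0$ and a finite set $A\subset\mathbb Z_+$. Let the chain move to $x+1$ with probability $a(x)$, and to $(x-1)^+$ otherwise. Take $a=1/3$ on an initial interval containing $A$, and then let $a$ increase to $2/3$ in steps of at most $\delta/2$.

Coupling through a common uniform variable gives $E\,d(U,V)\le1+\delta$ for neighbors. Assumption 2 holds, and the chain is transient. Yet its rows in $A$ are those of the positive recurrent chain with $a\equiv1/3$. If the constant $1$ in Assumption 1 is relaxed to $1+\delta$, no valid test based on finitely many rows can certify even that chain.

**5. The Order of the Bound in Theorem 4.** Fix an even integer $m\ge2$. On $\mathbb Z_+^2$, let the chain move to $x+e_i$ with probability $a=(m-1)/(4m)$, and to $(x-e_i)^+$ with probability $1/2-a$, for $i=1,2$. Assumptions 1 and 2 hold with $b=1$ and $p=1/8$. The stationary distribution is
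$$\pi(x)=(1-\varrho)^2\varrho^{x_1+x_2},\qquad \varrho=\frac{m-1}{m+1}.$$

For $n\ge4m$, form $P'$ from $P$ by redirecting the transition $(n,n)\to(n,n+1)$ to $(n+1,n)$. The new chain is irreducible, and the unordered pair of its coordinates evolves as before. It therefore has a stationary distribution $\mu$, which agrees with $\pi$ on sets that are symmetric in the two coordinates. Since $\mu P-\mu=\mu(P-P')$, the residual of $\mu$ for $P$ is
$$\varepsilon=2a\,\pi(n,n).$$

Let $u(x)=\operatorname{sign}(x_1-x_2)$, so that $\pi u=0$, and let $\zeta$ be the hitting time of the diagonal. Decompose $\mu u$ over the excursions from the diagonal, on each of which $u$ is constant. All contributions cancel by symmetry, except those of the upward jumps from $(n,n)$. This leaves
$$2\|\mu-\pi\|\ge\mu u=\varepsilon\,E_{(n+1,n)}\zeta.\tag{16}$$

For the walk without reflection, the difference $Y$ and the sum $Z$ of the coordinates are independent walks with steps $\pm1$. The walk $Y$ is symmetric and starts at $1$. The walk $Z$ has drift $-1/m$ and starts at $2n+1$. Put $N=nm/2$. By Kolmogorov's inequality, $Z$ stays above $n$ up to time $N$ with probability at least $1-2m/n\ge1/2$. For $k<N$, the reflection principle and the gambler's ruin formula give
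$$P(1\le Y_j\le n\text{ for all }j\le k)\ge\binom{k}{\lfloor k/2\rfloor}2^{-k}-\frac1{n+1}\ge\frac1{\sqrt{2(k+1)}}-\frac1{n+1}\ge\frac1{2\sqrt{nm}}.$$
When both events occur, no reflection has taken place by time $k$, and $\zeta>k$. Summing over $k<N$ gives $E_{(n+1,n)}\zeta\ge\sqrt{nm}/8$.

Take $K=\{0,\dots,m-1\}^2$, so that $D=2m-2$ and $\mu(K)=(1-\varrho^m)^2\ge1/2$. Then $\theta=\varepsilon/\lambda_0$ lies between $\varepsilon$ and $64m\varepsilon$. Since $\log(1/\varrho)\le4/m$, we have $\theta\le1/2$ and $\log(1/\theta)\le9n/m$ for all large $n$. For those $n$, (16) yields
$$\|\mu-\pi\|\ge\frac{\varepsilon\sqrt{nm}}{16}\ge\frac{\theta\sqrt{\log(1/\theta)}}{3072}.$$
The constant does not depend on $m$. For these values of $b$ and $p$, the upper bound of Theorem 4 is thus attained up to an absolute constant, for arbitrarily large $D$ and arbitrarily small $\theta$. We do not claim that its dependence on $b$ and $p$ is optimal.
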